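# The Price of Aggregated Grouping: Merging an Ensemble of Trees into One Stratification for All Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregated grouping (Su et al., 2012) merges many causal inference trees into a single stratification. The trees are grown to make propensities and treatment effects homogeneous within nodes, but the merging step sees only node memberships. We ask how much of that homogeneity a merging rule can preserve. The distortion of a stratification is defined as the largest ratio, over all functions of the units, of its within-stratum variance to the average within-node variance of the trees. For trees with at most $K$ terminal nodes and a budget of $N\ge K$ strata, we prove that the best worst-case distortion has order $N/(N-K+1)$, whatever the sample size and the number of trees. It equals $K$ when $N=K$, and it becomes bounded once any fixed percentage of strata is added. We also identify the limiting constant: distortion $2+\varepsilon$ is attainable with a number of strata linear in $K$, whereas $2-\varepsilon$ can require $K^{1+c}$ strata, with $c=c(\varepsilon)>0$. By contrast, hierarchical clustering of the usual co-membership distances can have distortion arbitrarily close to $K$ for every $N$.

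**Keywords:** aggregated grouping, causal inference tree, consensus clustering, facilitating score, spectral sparsification, stratification

## 1. Introduction

A direct comparison of treated and untreated units within a stratum is easiest to interpret when both the propensity and the treatment effect are constant there. Su et al. (2012) formalized this requirement through the facilitating score and proposed causal inference trees (CIT) for finding such strata. Because a single tree is unstable, they also proposed aggregated grouping. Trees are grown on bootstrap samples, the distance between two units is the fraction of trees that separate them, and the units are clustered on this distance. One suggested number of clusters is the modal tree size.

The last step raises a question. The propensity and the treatment effect are unknown, and the clustering algorithm is told only which units shared a node. Suppose that the trees make these functions nearly constant within nodes, on average. Can the merged strata be guaranteed to do the same? Such a guarantee has to cover every function that the trees handle well, since any of them might be the treatment effect. Intersecting all the trees achieves this, but it may leave each unit in a stratum of its own. The issue is therefore how many strata the guarantee costs.

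Several lines of work are related. Consensus clustering (Strehl and Ghosh, 2002; Ailon, Charikar, and Newman, 2008) seeks a partition that is close to an ensemble under one measure of agreement. Rounding with additional clusters is classical for a single metric (Lin and Vitter, 1992), and Chakrabarty, Conroy, and Sarkar (2025) study clustering under a finite list of metrics. In multigrid methods, a bound on within-group variance by a graph energy is called a weak approximation property, and its constant depends on the shapes of the groups (see, e.g., Brannick 2013). Loukas (2019) coarsens a graph while preserving a prescribed subspace, and Choi and Wang (2026) round a spectral subspace to a block-averaging projection by weighted $k$-means. The closest work in technique is spectral sparsification (Batson, Spielman, and Srivastava, 2012; de Carli Silva, Harvey, and Sato, 2016), which does control all functions at once. Applied to the nodes of an ensemble, however, it returns a weighted family of overlapping sets, with a size bound proportional to the number of units. To our knowledge, no published result gives a partition with $O(K)$ strata that loses only a constant factor for every function.

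In this article we prove that such a partition exists and determine the whole trade-off up to an absolute constant. Both of its ends are found exactly. The loss factor is $K$ without additional strata, and it levels off at 2 when the number of strata is a large multiple of $K$.

Section 2 defines distortion and states the main results. Section 3 constructs the strata. Section 4 presents the ensembles that give the lower bounds and examines hierarchical clustering. Section 5 discusses limitations. The longer proofs are in the appendices.

## 2. Distortion of an Aggregated Grouping

We begin by measuring how far a stratification is from a facilitating score. Throughout, $C$ denotes an absolute constant whose value may change between occurrences, and logarithms are natural.

### 2.1 Strata as Approximate Facilitating Scores

Let $\Omega=\{1,\ldots,n\}$ index units with distinct covariate vectors $\mathbf x_i$. Let $T$ be a binary treatment and let $Y_0,Y_1$ be the potential outcomes. Write

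$$e_i=P(T=1\mid \mathbf X=\mathbf x_i),\qquad \mu_{ti}=E(Y_t\mid \mathbf X=\mathbf x_i),\qquad \delta_i=\mu_{1i}-\mu_{0i}.$$

A stratification is a partition $\mathcal Q$ of $\Omega$. For $f\in\mathbb R^n$, with mean $\bar f_A$ on a set $A$, the within-stratum variance is

$$V_{\mathcal Q}(f)=\frac1n\sum_{A\in\mathcal Q}\sum_{i\in A}(f_i-\bar f_A)^2 .$$

Under the uniform distribution on $\Omega$, the stratum label is a weak facilitating score in the sense of Su et al. (2012, Definition 2) exactly when $V_{\mathcal Q}(e)=V_{\mathcal Q}(\delta)=0$.

A *$K$-ensemble* is a finite list of partitions $\mathcal P_1,\ldots,\mathcal P_B$ of $\Omega$, each with at most $K$ cells. We call its members trees and their cells nodes, although nothing is assumed about how they were obtained. Put $\bar V(f)=B^{-1}\sum_b V_{\mathcal P_b}(f)$.

**Definition 1** *The distortion $\rho(\mathcal Q)$ is the smallest $\rho\ge0$ such that*

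$$V_{\mathcal Q}(f)\le\rho\,\bar V(f)\quad\text{for all } f\in\mathbb R^n,$$

*and is infinite if there is no such $\rho$. The price of aggregation $\rho(K,N)$ is the supremum of $\min_{|\mathcal Q|\le N}\rho(\mathcal Q)$ over all $n$ and all $K$-ensembles.*

Any $f$ can be the treatment effect in a study with constant propensity. Thus $\rho(\mathcal Q)$ is also the largest factor, over all studies on these units, by which $V_{\mathcal Q}(e)+V_{\mathcal Q}(\delta)$ can exceed its average over the trees. Summing over coordinates extends the guarantee to vector-valued scores.

### 2.2 The Price of Aggregation

The first result gives the order of the price for every budget.

**Theorem 2** *For all integers $N\ge K\ge1$,*

$$\frac{N}{N-K+1}\ \le\ \rho(K,N)\ \le\ C\,\frac{N}{N-K+1}.$$

*Moreover, $\rho(K,K)=K$.*

In particular, $\lceil(1+\eta)K\rceil$ strata suffice for distortion $O(1/\eta)$ when $0<\eta\le1$. The lower bound tends to 1 as $N/K$ grows, which might suggest that aggregation becomes free. The second result shows that a factor of 2 persists.

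**Theorem 3** *Let $0<\varepsilon\le1/2$.*

*(i) If $N\ge CK\varepsilon^{-2}\log(1/\varepsilon)$, then $\rho(K,N)\le2+\varepsilon$.*

*(ii) There are $c>0$ and $K_0$, depending only on $\varepsilon$, such that $\rho(K,N)\ge2-\varepsilon$ whenever $K\ge K_0$ and $N\le K^{1+c}$.*

*Consequently, $\rho(K,N)\to2$ if $N/K\to\infty$ and $\log N/\log K\to1$.*

### 2.3 Consequences for Causal Effects

Draw a unit uniformly from a stratum $A$ and generate its treatment and response afresh, given its covariates. Under strong ignorability, the difference between the treated and untreated mean responses is

$$\Delta_A=\frac{\sum_{i\in A}e_i\mu_{1i}}{\sum_{i\in A}e_i}-\frac{\sum_{i\in A}(1-e_i)\mu_{0i}}{\sum_{i\in A}(1-e_i)} .$$

**Proposition 4** *Suppose that $\eta\le e_i\le1-\eta$ for some $\eta>0$ and all $i$, and let*

$$b_0=\eta^{-1}\,\bar V(e)^{1/2}\left\{\bar V(\mu_0)^{1/2}+\bar V(\mu_1)^{1/2}\right\}.$$

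*If $\mathcal Q$ has distortion $\rho<\infty$, then*

$$\sum_{A\in\mathcal Q}\frac{|A|}{n}\,|\Delta_A-\bar\delta_A|\le\rho b_0,\qquad \frac1n\sum_{A\in\mathcal Q}\sum_{i\in A}|\Delta_A-\delta_i|\le\rho b_0+\{\rho\bar V(\delta)\}^{1/2}.$$

The proof is in Appendix A. The first inequality bounds the confounding bias of the stratum effects, and hence that of their weighted average. The second bounds the error in individual causal effects. Since the strata constructed below depend on the ensemble alone, one stratification serves all endpoints, including those measured later.

## 3. Construction of the Strata

We first turn the problem into one about clustering vectors. We then solve it with a large multiple of $K$ strata, and finally remove the surplus.

### 3.1 Reduction to Scatter Matrices

Let $\Pi_{\mathcal Q}$ be the orthogonal projection that replaces $f$ by its stratum means. Let $w_A$ be the fraction of trees having $A$ as a node, so that $\sum_{A\ni i}w_A=1$ for each $i$ and $\sum_Aw_A\le K$. Define

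$$M=\frac1B\sum_b\Pi_{\mathcal P_b},\qquad\text{that is,}\qquad M_{ij}=\sum_{A\ni i,j}\frac{w_A}{|A|}.$$

This matrix is doubly stochastic, $0\preceq M\preceq I$, and $\operatorname{tr}M\le K$. Here $\preceq$ is the positive semidefinite order. The condition $\rho(\mathcal Q)\le\rho$ reads $I-\Pi_{\mathcal Q}\preceq\rho(I-M)$.

Write $[x]=xx^t$, and use $\|\cdot\|$ for the Euclidean and operator norms. Given vectors $z_1,\ldots,z_n$, define the scatter matrices

$$\Sigma(A)=\sum_{i\in A}[z_i-\bar z_A],\qquad \Sigma_{\mathcal Q}=\sum_{A\in\mathcal Q}\Sigma(A),\qquad \bar\Sigma=\sum_Aw_A\Sigma(A).$$

We shall use the elementary relations

$$\sum_{i\in A}[z_i-c]=\Sigma(A)+|A|\,[\bar z_A-c],\qquad [x_1+\cdots+x_r]\preceq r\sum_{j=1}^r[x_j], \tag{1}$$

$$\Sigma(A)=\frac1{2|A|}\sum_{i,j\in A}[z_i-z_j],\qquad \bar\Sigma=\frac12\sum_{i,j}M_{ij}[z_i-z_j]. \tag{2}$$

By (1), $\Sigma(A')\preceq\Sigma(A)$ whenever $A'\subseteq A$.

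**Lemma 5** *Fix a $K$-ensemble. Suppose that, for every family of vectors with*

$$\bar\Sigma\preceq I\quad\text{and}\quad\operatorname{tr}\bar\Sigma\le K-1, \tag{3}$$

*some partition with at most $N$ strata satisfies $\|\Sigma_{\mathcal Q}\|\le\beta$. Then some partition with at most $N$ strata has distortion at most $1+\beta$.*

The proof is in Appendix A. Under (3), at least one tree has $\|\Sigma_{\mathcal P_b}\|\le\operatorname{tr}\Sigma_{\mathcal P_b}\le K-1$. Lemma 5 therefore gives $\rho(K,K)\le K$.

### 3.2 Rounding a Weighted Cover

We need to control the norm and the trace of a scatter matrix together. For $S\succeq0$ and real $k>0$, put

$$|S|_k=\max\{\|S\|,\ \operatorname{tr}S/k\}.$$

This quantity is monotone and subadditive in $S$. The following lemma is a consequence of the theorem of Marcus, Spielman, and Srivastava (2015), which is stated in Appendix B.

**Lemma 6** *Let $\xi_1,\ldots,\xi_m$ be independent, finitely supported random vectors with $|\sum_iE[\xi_i]|_k\le\beta$, where $E[\xi_i]$ denotes the expectation of $\xi_i\xi_i^t$. Let $0<\varepsilon\le1/2$. After discarding at most $k/\varepsilon^2$ indices, one can choose a value $x_i$ in the support of each remaining $\xi_i$ so that*

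$$\Big\|\sum[x_i]\Big\|\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,\beta,\qquad\operatorname{tr}\sum[x_i]\le\frac{k\beta}{\varepsilon}. \tag{4}$$

*For $\varepsilon=1/2$, at most $4k$ indices are discarded and $|\sum[x_i]|_k\le5\beta$.*

Suppose that each unit $i$ is assigned independently to a random center $c_i$ from a fixed list of $m$ centers. We can apply the lemma to $\xi_i=z_i-c_i$, group the retained units by center, and make the discarded units singletons. By (1), this gives at most $m+k/\varepsilon^2$ strata whose scatter matrix obeys the bounds in (4). We call this operation *rounding the assignment*.

**Proposition 7** *Let $k\ge1$, $\beta>0$ and $0<\varepsilon\le1/10$. Suppose that a finite family of nonempty subsets $A$ of $\Omega'\subseteq\Omega$ has positive weights $w_A$ with*

$$\sum_{A\ni i}w_A\ge1\ \ (i\in\Omega'),\qquad\sum_Aw_A\le k,\qquad\Big|\sum_Aw_A\Sigma(A)\Big|_k\le\beta .$$

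*Then $\Omega'$ has a partition $\mathcal Q$ with*

$$|\mathcal Q|\le Ck\varepsilon^{-2}\log(1/\varepsilon),\qquad\|\Sigma_{\mathcal Q}\|\le(1+C\varepsilon)\beta,\qquad\operatorname{tr}\Sigma_{\mathcal Q}\le Ck\beta/\varepsilon .$$

Both results are proved in Appendix B. Apply Proposition 7 to the nodes of the ensemble, with $k=K$ and $\beta=1$, and then apply Lemma 5. After rescaling $\varepsilon$, this proves Theorem 3(i).

Algorithm 1 summarizes the construction. Its loop is a damped version of the sequential rounding of Kleinberg and Tardos (2002). The sets are chosen by the barrier method of Batson, Spielman, and Srivastava (2012), in the higher-rank form of de Carli Silva, Harvey, and Sato (2016). As in Cohen, Nelson, and Woodruff (2016), a trace takes the place of the dimension. The loop stops while some units may still be entirely unassigned. A duality argument shows that the centers already opened can serve these units too, and this avoids a factor of $\log K$.

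---

**Algorithm 1** Rounding a Weighted Cover

Set $\gamma\leftarrow\varepsilon^2/(10k)$, $u\leftarrow\varepsilon$, $v\leftarrow1+\varepsilon$, and $r_i\leftarrow1$ for all $i$.

**while** $v>\varepsilon$ and some $r_i>0$ **do**

- Find $A$ with $1+\mathrm{up}(A)\le\mathrm{low}(A)$, as defined in (8) and (9). Set $s\leftarrow1/\{1+\mathrm{up}(A)\}$.
- Open the center $\bar z_A$. For each $i\in A$, assign probability $sr_i$ to this center and set $r_i\leftarrow(1-s)r_i$.
- Set $u\leftarrow u+\gamma v/(1-\varepsilon)$ and then $v\leftarrow v/(1+\gamma)$.

**end while**

Among all random assignments to the open centers, minimize $|\sum_iE[z_i-c_i]|_k$.

Round the minimizing assignment.

---

### 3.3 Working with Few Additional Strata

Now let $N\ge K+1$ and assume (3). We measure the instability of the ensemble by

$$\nu=\operatorname{tr}(M-M^2)=\frac1B\sum_b\|\Pi_{\mathcal P_b}-M\|_F^2,$$

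where $\|\cdot\|_F$ is the Frobenius norm. Set

$$k=N-K+\nu,\qquad\beta=\max\{1,K/k\}.$$

Then $k\ge1$, $|\bar\Sigma|_k\le\beta$, and $N-\operatorname{tr}M^2\ge k$.

Instability enters in two opposite ways. First, a representative tree can be repaired with $O(k)$ additional strata. The strategy of repairing one good starting structure is also used for graphs by Kolla et al. (2010).

**Lemma 8** *There is a partition with $|\mathcal Q|\le K+Ck$ and $|\Sigma_{\mathcal Q}|_k\le C\beta$.*

Second, disagreement among the trees supplies a comparable number of inexpensive merges.

**Lemma 9** *If $|\mathcal Q|>N$, there is a coarser partition $\mathcal Q'$ with*

$$|\mathcal Q'|\le|\mathcal Q|-k/12\qquad\text{and}\qquad|\Sigma_{\mathcal Q'}|_k\le C\,(|\Sigma_{\mathcal Q}|_k+\beta).$$

The proofs are in Appendix C. Start from Lemma 8 and apply Lemma 9 until at most $N$ strata remain. The initial surplus is at most $Ck$, so the number of rounds is bounded by an absolute constant. The final partition therefore has $\|\Sigma_{\mathcal Q}\|\le C\beta$. Since $\beta\le2N/(N-K+1)$, Lemma 5 yields the upper bound in Theorem 2.

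**Remark** For $N\ge K+1$, the upper bounds use the tree sizes only through $\operatorname{tr}M\le K$. They remain valid if $K$ bounds the *mean* number of terminal nodes.

## 4. Unfavorable Ensembles

This section gives three examples. Any ensemble of partitions can be represented by trees, by taking the cell labels of each partition as a covariate. We do not claim that the CIT splitting rule typically produces these examples.

### 4.1 An Exchangeable Ensemble

Take $n=N+1$ and let the ensemble consist of all partitions with exactly $K$ cells. The matrix $M$ is invariant under permutations of the units, fixes the constants, and has trace $K$. It therefore multiplies every vector with zero sum by $(K-1)/N$.

Any $\mathcal Q$ with at most $N$ strata places two units together. Let $f$ equal $1$ and $-1$ on these units and $0$ elsewhere. Then

$$nV_{\mathcal Q}(f)=2,\qquad n\bar V(f)=2(N-K+1)/N .$$

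Hence $\rho(K,N)\ge N/(N-K+1)$, which completes the proof of Theorem 2.

### 4.2 An Ensemble of Perfect Codes

When $m+1$ is a power of two, the cube $\{-1,1\}^m$ can be tiled by $2^m/(m+1)$ Hamming balls of radius one (Hamming, 1950). Take the product of $\ell$ copies of this tiling, and let the ensemble consist of all its translates. For large $m$, these partitions approximate the coordinate functions so efficiently that many more strata bring almost no improvement. A coordinate function can then be perturbed along its own within-stratum residual to give a variance ratio of nearly 2. Appendix D carries out this calculation and proves Theorem 3(ii).

### 4.3 Hierarchical Clustering

Let $D_{ij}$ be the fraction of trees that separate $i$ from $j$. In their data analysis, Su et al. (2012) apply average linkage to this distance. Additional clusters need not protect that procedure against large distortion.

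**Proposition 10** *For all $N\ge K\ge2$ and $\varepsilon>0$, there is a $K$-ensemble for which single, average and complete linkage on $D$, stopped at $N$ clusters, have distortion at least $K-\varepsilon$.*

**Proof** Form $N+1$ blocks: two sets $G_1,G_2$ of $m$ units each, and $N-1$ singletons. Give the blocks independent uniform labels in $\{1,\ldots,K\}$, except that with a small rational probability $\alpha>0$ the label of $G_2$ is copied from $G_1$. The resulting random partition is represented by a finite ensemble.

Distances within blocks are zero. The distance between $G_1$ and $G_2$ is $(1-\alpha)(1-1/K)$, and all other distances between blocks are $1-1/K$. Each linkage rule thus forms the blocks and then joins $G_1$ to $G_2$.

For $f=\mathbf 1_{G_1}-\mathbf 1_{G_2}$, this gives $nV_{\mathcal Q}(f)=2m$. A tree that separates $G_1$ from $G_2$ has within-node sum of squares at most $N-1$, so

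$$n\bar V(f)\le2m(1/K+\alpha)+N-1 .$$

Let $m\to\infty$ and $\alpha\to0$. ∎

## 5. Discussion

An ensemble of trees can be replaced by one stratification of comparable size that retains its homogeneity for every function, up to a constant factor. The number of strata matters. Matching the tree size can cost a factor of $K$ under any merging rule, while a fixed percentage of additional strata removes the dependence on $K$. The merging rule matters as well, since hierarchical clustering may fail to benefit from the additional strata.

The results have several limitations. First, the constants are not optimized, and the one obtained in Theorem 2 is very large, so the theorem gives no numerical recommendation for small trees. Second, the guarantees concern approximation. They do not control sampling variance or ensure that each stratum contains both treatment groups, and some strata may be singletons. Third, as with the original aggregated grouping, the strata need not have simple descriptions in terms of covariates. Finally, Lemma 6 rests on an existence theorem, and we make no claim of polynomial running time.

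Recent algorithms for Kadison–Singer partitions (Jadbabaie, Saberi, and Sra, 2026) may help with the last point. It also remains open how quickly the price approaches 2, and whether distortion at most 2 is attainable with $O(K)$ strata.

## Appendix A. Proofs of Proposition 4 and Lemma 5.

**Proof of Proposition 4.** Let $\operatorname{cov}_A$ denote covariance under the uniform distribution on $A$. Then

$$\Delta_A-\bar\delta_A=\frac{\operatorname{cov}_A(e,\mu_1)}{\bar e_A}+\frac{\operatorname{cov}_A(e,\mu_0)}{1-\bar e_A}.$$

Both denominators are at least $\eta$. The Cauchy–Schwarz inequality, applied within and then across strata, gives

$$\sum_A\frac{|A|}n|\operatorname{cov}_A(e,\mu_t)|\le\{V_{\mathcal Q}(e)V_{\mathcal Q}(\mu_t)\}^{1/2}\le\rho\{\bar V(e)\bar V(\mu_t)\}^{1/2}.$$

This proves the first bound. The second follows because $n^{-1}\sum_A\sum_{i\in A}|\delta_i-\bar\delta_A|\le V_{\mathcal Q}(\delta)^{1/2}$. ∎

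**Proof of Lemma 5.** For $0<\theta<1$, let $z_i$ be the columns of the symmetric matrix

$$F=\{M(I-\theta M)^{-1}\}^{1/2}.$$

Then $\bar\Sigma=F(I-M)F$. An eigenvalue $\lambda$ of $M$ yields the eigenvalue $\lambda(1-\lambda)/(1-\theta\lambda)\le\lambda$ of $\bar\Sigma$. The eigenvalue $\lambda=1$, which is always present, yields zero. Thus (3) holds.

Take the partition supplied by the hypothesis and put $P=I-\Pi_{\mathcal Q}$, so that $\|FPF\|\le\beta$. Since $(I-\theta M)^{-1}=I+\theta F^2$,

$$\|(I-\theta M)^{-1/2}P(I-\theta M)^{-1/2}\|=\|P(I-\theta M)^{-1}P\|\le1+\|PF^2P\|=1+\|FPF\|.$$

Hence $P\preceq(1+\beta)(I-\theta M)$. There are finitely many partitions, so one of them occurs along a sequence $\theta\uparrow1$. Passing to the limit completes the proof. ∎

## Appendix B. Proofs of Lemma 6 and Proposition 7.

We use the following result.

**Theorem 11** (Marcus, Spielman, and Srivastava, 2015, Theorem 1.4) *Let $\xi_i$ be finitely many independent, finitely supported random vectors with $\sum_iE[\xi_i]=I$ and $E\|\xi_i\|^2\le a$ for all $i$. Then $\|\sum_i[\xi_i]\|\le(1+\sqrt a)^2$ with positive probability.*

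The hypothesis $\sum_iE[\xi_i]\preceq I$ is sufficient, because the difference can be filled with short deterministic vectors.

**Proof of Lemma 6.** The case $\beta=0$ is trivial, so scale to $\beta=1$. Discard the indices with $E\|\xi_i\|^2>\varepsilon^2$, of which there are at most $k/\varepsilon^2$. Condition each remaining vector on the event $\|\xi_i\|^2\le E\|\xi_i\|^2/\varepsilon$. Every realization now satisfies the trace bound in (4).

By Markov's inequality, each conditioning event has probability at least $1-\varepsilon$. After multiplication by $\sqrt{1-\varepsilon}$, each conditioned vector therefore has second moment matrix at most the original one. Theorem 11 with $a=\varepsilon^2$ gives the norm bound. ∎

**Proof of Proposition 7.** Scale to $\beta=1$.

*Step 1: preparation.* We may assume that $\sum_{A\ni i}w_A=1$ for every $i$. To arrange this, put $\theta_i=(\sum_{A\ni i}w_A)^{-1}$ and distribute the weight of $A$ over the sets $\{i\in A:\theta_i\ge y\}$, with $y$ uniform on $(0,1)$. Drop empty sets. Neither the total weight nor the weighted scatter increases.

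Let $q(x)$ be the block diagonal matrix $[x]\oplus(\|x\|^2/k)$. For nonnegative coefficients $a_j$ we have $\|\sum a_jq(x_j)\|=|\sum a_j[x_j]|_k$. Define

$$\Lambda_i=\sum_{A\ni i}w_A\,q(z_i-\bar z_A),\qquad\Lambda=\sum_i\Lambda_i .$$

Then $\Lambda\preceq I$ and $\operatorname{tr}\Lambda\le k+1\le2k$.

Let $\phi_i$ be the vector, indexed by the sets $A$, with entries $(w_A/|A|)^{1/2}\mathbf 1\{i\in A\}$. The Gram matrix of these vectors is doubly stochastic and has trace at most $k$. Consequently, the matrices $H_i=\Lambda_i\oplus[\phi_i]$ satisfy

$$\sum_iH_i\preceq I,\qquad\operatorname{tr}\sum_iH_i\le3k .$$

*Step 2: opening centers.* In Algorithm 1, $r_i$ is the probability that unit $i$ has not yet assigned. Let $R=\sum_ir_iH_i$. Let $S$ be the sum of $q(z_i-c)$ over the assignments already made, weighted by their probabilities. A step with set $A$ and size $s\in(0,1]$ replaces $S$ by $S+sZ_A$ and $R$ by $R-sY_A$, where

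$$Z_A=\sum_{i\in A}r_i\,q(z_i-\bar z_A),\qquad Y_A=\sum_{i\in A}r_iH_i .$$

These matrices satisfy

$$\sum_Aw_AZ_A=\sum_ir_i\Lambda_i,\qquad\sum_Aw_AY_A=R. \tag{5}$$

We show that a step is always available and preserves $S\prec uI$, $R\prec vI$, and

$$\Phi:=\operatorname{tr}\{\Lambda(uI-S)^{-1}\}\le\frac{2k}\varepsilon,\qquad\Psi:=\operatorname{tr}\{R(vI-R)^{-1}\}\le\frac{3k}\varepsilon. \tag{6}$$

These conditions hold initially. For $J\succ0$ and $Z\succeq0$, diagonalizing $J^{1/2}ZJ^{1/2}$ gives

$$(J^{-1}-sZ)^{-1}\preceq J+\frac{JZJ}{1/s-\operatorname{tr}JZ},\qquad(J^{-1}+sZ)^{-1}\preceq J-\frac{JZJ}{1/s+\operatorname{tr}JZ}. \tag{7}$$

The first inequality requires $1/s>\operatorname{tr}JZ$, which also ensures $J^{-1}-sZ\succ0$.

Consider $\Phi$ first. Put $h=\gamma v/(1-\varepsilon)$, $u'=u+h$ and $J=(u'I-S)^{-1}$. Since $(uI-S)^{-1}-J\succeq hJ^2$, we have $\operatorname{tr}\Lambda J\le\Phi-h\operatorname{tr}(J\Lambda J)$. Define

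$$\mathrm{up}(A)=\frac{\operatorname{tr}(Z_AJ\Lambda J)}{h\operatorname{tr}(J\Lambda J)}+\operatorname{tr}(Z_AJ). \tag{8}$$

If $\Lambda=0$, every $Z_A$ vanishes and we set $\mathrm{up}(A)=0$. By (7), any step with $1/s>\mathrm{up}(A)$ gives $S+sZ_A\prec u'I$ and does not increase $\Phi$. The first sum in (5) is at most both $vI$ and $\Lambda$, so

$$\sum_Aw_A\,\mathrm{up}(A)\le\frac vh+\Phi\le\frac{1-\varepsilon}\gamma+\frac{2k}\varepsilon .$$

Next consider $\Psi$, and put $v'=v/(1+\gamma)$. Each eigenvalue $\lambda$ of $R$ satisfies $\gamma\lambda/(v-\lambda)\le\gamma\Psi\le3\varepsilon/10$. Therefore

$$v'-\lambda=\frac{v-\lambda}{1+\gamma}\Big(1-\frac{\gamma\lambda}{v-\lambda}\Big)\ge\frac{v-\lambda}2 .$$

Thus $G=(v'I-R)^{-1}$ is positive definite and $\operatorname{tr}RG\le2\Psi$. Since $v-v'=\gamma v'$, we also have $\operatorname{tr}RG\le\Psi+\gamma v'\operatorname{tr}(RG^2)$. While the loop runs, $R\ne0$, and we may define

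$$\mathrm{low}(A)=\frac{\operatorname{tr}(Y_AG^2)}{\gamma\operatorname{tr}(RG^2)}-\operatorname{tr}(Y_AG). \tag{9}$$

By (7) and the identity $X(v'I-X)^{-1}=v'(v'I-X)^{-1}-I$, the new value of $\Psi$ is at most

$$\operatorname{tr}RG-\frac{v'\operatorname{tr}(Y_AG^2)}{1/s+\operatorname{tr}(Y_AG)} .$$

This is at most $\Psi$ whenever $1/s\le\mathrm{low}(A)$. Moreover, $R-sY_A\preceq R\prec v'I$. By (5),

$$\sum_Aw_A\,\mathrm{low}(A)=\frac1\gamma-\operatorname{tr}RG\ge\frac1\gamma-\frac{6k}\varepsilon .$$

Now $\sum_Aw_A\le k$ and $\varepsilon/\gamma=10k/\varepsilon>8k/\varepsilon+k$. Comparing the two weighted sums shows that some $A$ has $1+\mathrm{up}(A)\le\mathrm{low}(A)$. The size $s=1/\{1+\mathrm{up}(A)\}$ lies in $(0,1]$ and meets both requirements.

The loop ends after at most $Ck\varepsilon^{-2}\log(1/\varepsilon)$ steps. Summing the increments of $u$ gives $u\le\varepsilon+(1+\varepsilon)(1+\gamma)/(1-\varepsilon)\le1+4\varepsilon$. At termination, therefore,

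$$S\preceq(1+4\varepsilon)I,\qquad\sum_ir_i\Lambda_i\preceq\varepsilon I,\qquad\sum_ir_i[\phi_i]\preceq\varepsilon I. \tag{10}$$

*Step 3: serving all units.* Fix $W\succeq0$ with $\operatorname{tr}W=1$. The formula $\|x\|_W^2=\operatorname{tr}\{Wq(x)\}$ defines a seminorm. Let $d_i$ and $d_A$ be the distances, in this seminorm, from $z_i$ and $\bar z_A$ to the nearest open center. Put $d^2=\sum_id_i^2$. By (10),

$$\sum_i(1-r_i)d_i^2\le\operatorname{tr}WS\le1+4\varepsilon .$$

Let $y$ be the vector with entries $(w_A|A|)^{1/2}d_A$. Averaging the inequality $d_i\le\|z_i-\bar z_A\|_W+d_A$ over $A\ni i$, with weights $w_A$, gives

$$d_i\le(\operatorname{tr}W\Lambda_i)^{1/2}+\phi_i^ty .$$

In the other direction, $d_A\le d_i+\|z_i-\bar z_A\|_W$, so

$$\|y\|^2=\sum_Aw_A\sum_{i\in A}d_A^2\le2d^2+2\operatorname{tr}W\Lambda\le2d^2+2 .$$

The last two bounds in (10) now yield

$$\sum_ir_id_i^2\le2\varepsilon+2\varepsilon\|y\|^2\le6\varepsilon+4\varepsilon d^2 .$$

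Adding the two contributions shows that $d^2\le(1+10\varepsilon)/(1-4\varepsilon)$ for every $W$.

The random assignments to the open centers form a compact convex set, as do the matrices $W$. The minimax theorem for bilinear functions gives

$$\min\Big|\sum_iE[z_i-c_i]\Big|_k=\max_W\ \min\sum_iE\|z_i-c_i\|_W^2=\max_W d^2\le\frac{1+10\varepsilon}{1-4\varepsilon},$$

where the minima are over assignments. Rounding a minimizing assignment adds at most $k/\varepsilon^2$ strata and gives the stated bounds. ∎

## Appendix C. Proofs of Lemmas 8 and 9.

**Proof of Lemma 8.** *Step 1: a representative tree.* Let $\phi_i$ be the columns of $M^{1/2}$, so that $\phi_i^t\phi_j=M_{ij}$. For a node $\tau$, put

$$a_\tau=|\tau|\,\|\bar\phi_\tau\|^2,\qquad b_\tau=\sum_{i\in\tau}\|\phi_i-\bar\phi_\tau\|^2,\qquad g_\tau=1-a_\tau+b_\tau .$$

Since $a_\tau=\mathbf 1_\tau^tM\mathbf 1_\tau/|\tau|$, we have $0\le a_\tau\le1$. For a tree with projection $\Pi$,

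$$\sum_\tau g_\tau=\operatorname{tr}\Pi+\operatorname{tr}M-2\operatorname{tr}\Pi M .$$

The ensemble average of this expression is $2\nu$. Fix a tree $\mathcal P$ with $\sum_\tau g_\tau\le2\nu$. Its size is at most $\sum_\tau a_\tau+2\nu\le\operatorname{tr}M+2\nu\le K+2k$.

Call $\tau\in\mathcal P$ *stable* if $g_\tau\le1/64$. Such a node has $a_\tau\ge1/2$ and $b_\tau\le1/64$. Define its *core* by

$$G_\tau=\{i\in\tau:\|\phi_i-\bar\phi_\tau\|\le\|\bar\phi_\tau\|/4\}.$$

At most $16b_\tau|\tau|/a_\tau\le|\tau|/2$ units of $\tau$ lie outside the core. For $i,j\in G_\tau$,

$$M_{ij}\ge\Big(1-\frac12-\frac1{16}\Big)\|\bar\phi_\tau\|^2\ge\frac7{32|\tau|}\ge\frac1{10|G_\tau|}.$$

The cores are disjoint and $M$ has nonnegative entries. Hence (2) gives

$$\sum_{\tau\text{ stable}}\Sigma(G_\tau)\preceq10\,\bar\Sigma. \tag{11}$$

*Step 2: the units outside the cores.* Let $U$ be the set of these units. An unstable node contributes $a_\tau+b_\tau\le1+g_\tau\le65g_\tau$ to $\sum_{i\in U}M_{ii}$. A unit of $U$ in a stable node satisfies $\|\phi_i\|\le5\|\phi_i-\bar\phi_\tau\|$, so a stable node contributes at most $25g_\tau$. Thus

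$$\sum_Aw_A\frac{|A\cap U|}{|A|}=\sum_{i\in U}M_{ii}\le130\,\nu .$$

Call a node $A$ of the ensemble *loose* if $|A\cap U|>|A|/2$. The loose nodes have total weight at most $260k$.

Let $U_1$ consist of the units $i\in U$ for which the loose nodes containing $i$ have total weight at least $1/2$. The nonempty sets $A\cap U_1$, for loose $A$, cover $U_1$ with weights $2w_A$. Their total weight is at most $520k$, and their weighted scatter is at most $2\bar\Sigma$. Apply Proposition 7 with parameters $520k$, $2\beta$ and $\varepsilon=1/10$. It partitions $U_1$ into at most $Ck$ strata whose scatter matrix $\Sigma$ has $|\Sigma|_k\le C\beta$.

*Step 3: assignment to the cores.* Assign each core unit to the centroid of its core. For $i\in U\setminus U_1$, choose a node $A\ni i$ that is not loose, with probability proportional to $w_A$. Choose $j$ uniformly from $A\setminus U$, and assign $i$ to the centroid of the core containing $j$.

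The probability that $i$ selects $j$ is at most $\sum_{A\ni i,j}2w_A\cdot2/|A|=4M_{ij}$. By (1), (2), (11) and double stochasticity,

$$\sum_{i\notin U_1}E[z_i-c_i]\preceq10\bar\Sigma+8\sum_{i,j}M_{ij}[z_i-z_j]+8\sum_{\tau\text{ stable}}\Sigma(G_\tau)\preceq106\,\bar\Sigma .$$

Round this assignment with $\varepsilon=1/2$. It partitions $\Omega\setminus U_1$ into at most $|\mathcal P|+4k\le K+6k$ strata whose scatter matrix has $|\Sigma|_k\le530\beta$. Together with Step 2, this proves the lemma. ∎

**Proof of Lemma 9.** For $A,A'\in\mathcal Q$, define

$$p_{AA'}=\frac1{|A|}\sum_{i\in A,\,j\in A'}(M^2)_{ij},\qquad x_{AA'}=|A|^{1/2}(\bar z_A-\bar z_{A'}).$$

The matrix $(p_{AA'})$ is stochastic, and its trace is $\operatorname{tr}(\Pi_{\mathcal Q}M^2)\le\operatorname{tr}M^2$. Therefore

$$\sum_{A\ne A'}p_{AA'}\ge N-\operatorname{tr}M^2\ge k. \tag{12}$$

Let $Z$ have rows $z_i^t$. Since $I-M^2\preceq2(I-M)$,

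$$\sum_{i,j}(M^2)_{ij}[z_i-z_j]=2Z^t(I-M^2)Z\preceq4\bar\Sigma .$$

For $i\in A$ and $j\in A'$, write $\bar z_A-\bar z_{A'}=(\bar z_A-z_i)+(z_i-z_j)+(z_j-\bar z_{A'})$. Then (1) gives

$$\sum_{A,A'}p_{AA'}[x_{AA'}]\preceq\Gamma:=6\Sigma_{\mathcal Q}+12\bar\Sigma. \tag{13}$$

Label each stratum a donor or a receiver by a fair coin. By (12), some labeling gives total weight at least $k/4$ to the pairs $(A,A')$ with $A$ a donor and $A'$ a receiver. Fix this labeling. The weight of a donor $A$, defined as the sum of $p_{AA'}$ over receivers $A'$, is at most 1.

Collect the donors into disjoint bundles, closing a bundle as soon as its weight reaches $1/4$. Each closed bundle has weight below $5/4$, and the leftover weight is below $1/4$. Since $k\ge1$, the number $m$ of closed bundles is at least 1. Hence $k/4\le5m/4+1/4\le3m/2$, so $m\ge k/6$.

Independently in each bundle, choose a donor $A$ in the bundle and a receiver $A'$ with probability proportional to $p_{AA'}$. By (13), the second moment matrices of the chosen vectors $x_{AA'}$ sum to at most $4\Gamma$. Also, $|4\Gamma|_{k/48}\le192|\Gamma|_k$. Apply Lemma 6 with $k/48$ in place of $k$ and with $\varepsilon=1/2$. At most $k/12$ bundles are discarded. We obtain at least $k/12$ pairs, with distinct donors, such that

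$$\Big|\sum[x_{AA'}]\Big|_k\le\Big|\sum[x_{AA'}]\Big|_{k/48}\le960\,|\Gamma|_k .$$

Merge each selected donor into its receiver. This removes at least $k/12$ strata. Measuring each enlarged stratum from the old centroid of its receiver and using (1), we find

$$\Sigma_{\mathcal Q'}\preceq\Sigma_{\mathcal Q}+\sum[x_{AA'}].$$

The result follows from $|\Gamma|_k\le6|\Sigma_{\mathcal Q}|_k+12\beta$. ∎

## Appendix D. Proof of Theorem 3(ii).

*Step 1: a test function.* Let $\chi$ be a unit eigenvector of $M$ with eigenvalue $\theta<1$. Put $g=(I-\Pi_{\mathcal Q})\chi$ and $\sigma=\|g\|^2=g^t\chi$, and suppose that $\sigma>0$. Let $a=\theta\sigma/(1-\theta)$ and $f=g+a\chi$. Then $nV_{\mathcal Q}(f)=(1+a)^2\sigma$. Since $M\succeq\theta[\chi]$ and $\theta(\sigma+a)=a$,

$$n\bar V(f)\le\|f\|^2-\theta(f^t\chi)^2=\sigma+2a\sigma+a^2-\theta(\sigma+a)^2=(1+a)\sigma .$$

Consequently,

$$\rho(\mathcal Q)\ge1+\frac{\theta\sigma}{1-\theta}. \tag{14}$$

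*Step 2: eigenvectors of the ensemble.* Use the ensemble of Section 4.2, with $\Omega=\{-1,1\}^{m\ell}$ and with translation meaning coordinatewise multiplication. Each tree has $K_1^\ell$ nodes, where $K_1=2^m/(m+1)$.

Fix $x\in\Omega$. Under a uniform translate, the center of the node containing $x$ is $x\zeta$, where $\zeta$ is uniform on the product of the radius-one balls about the identity. A uniform point of that node is $x\zeta\zeta'$, where $\zeta'$ is an independent copy of $\zeta$. Each coordinate of $\zeta$ has mean $(m-1)/(m+1)$. Thus every coordinate function is an eigenvector of $M$, with

$$\theta=\Big(\frac{m-1}{m+1}\Big)^2,\qquad\frac\theta{1-\theta}=\frac{(m-1)^2}{4m}. \tag{15}$$

*Step 3: an entropy bound.* We follow the usual converse argument of rate-distortion theory (Cover and Thomas, 2006). Suppose that

$$|\mathcal Q|\le K_1^\ell\,(m+1)^{\ell\varepsilon/4}. \tag{16}$$

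Let $X$ be uniform on $\Omega$, let $Q$ be its stratum, and put $v=\frac14\max_jE\operatorname{var}(X_j\mid Q)$. The function $\psi(y)=y(2-\log y)$, with $\psi(0)=0$, is increasing and concave on $[0,1/4]$. The entropy of a Bernoulli$(p)$ variable is at most $\psi\{p(1-p)\}$. Indeed, it exceeds $-p(1-p)\log\{p(1-p)\}$ by

$$-p^2\log p-(1-p)^2\log(1-p)\le2p(1-p),$$

where we used $-\log y\le(1-y)/y$. Subadditivity of the entropy $H$ and Jensen's inequality now give

$$\ell(1-\varepsilon/4)\log(m+1)\le m\ell\log2-\log|\mathcal Q|\le H(X\mid Q)\le\sum_jH(X_j\mid Q)\le m\ell\,\psi(v).$$

As $m\to\infty$, we have $m\psi\{(1-\varepsilon/2)/m\}=(1-\varepsilon/2)\log m+O(1)$. For sufficiently large $m$, depending only on $\varepsilon$, the preceding display therefore forces $mv\ge1-\varepsilon/2$.

Apply (14) to the normalized coordinate function attaining the maximum, for which $\sigma=4v$. By (15),

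$$\rho(\mathcal Q)\ge1+mv\,(1-1/m)^2\ge2-\varepsilon,$$

provided also that $m\ge4/\varepsilon$.

*Step 4: all large $K$.* Fix such an $m$, with $m+1$ a power of two, and define $c>0$ by $K_1^{2c}=(m+1)^{\varepsilon/4}$. Given $K\ge K_1$, choose the largest $\ell$ with $K_1^\ell\le K$. The ensemble is then a $K$-ensemble. The right side of (16) equals $K_1^{\ell(1+2c)}$, which is at least $(K/K_1)^{1+2c}$. This exceeds $K^{1+c}$ for all sufficiently large $K$. ∎
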